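\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\FLC}{\mathrm{FLC}}
\newcommand{\sh}{\mathrm{sh}}
\newcommand{\red}{\mathrm{red}}
\newcommand{\Det}{\mathrm{Det}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\oa}{\overline{a}}
\newcommand{\ob}{\overline{b}}
\newcommand{\oc}{\overline{c}}

\title{Two Lindstr\"om theorems for fluted logic with counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study extensions of fluted logic with counting by domain independent relation operators which act on the last coordinates of relations. Each operator is added together with its versions over finitely many copies of the domain. Let $\FLC_k$ be the variant of the logic in which argument lists may repeat variables and step back by at most $k$ places. We prove that such an extension of $\FLC_0$ is compact and has the finite model property if and only if its operators are already expressible in $\FLC_0$. The logic $\FLC_1$ contains two-variable logic with counting. We prove that it is decidable, and that a compact extension of it by finitely many such operators has a decidable finite satisfiability problem if and only if the operators are expressible in $\FLC_1$ over finite models. For first-order operators acting on at most two coordinates we classify finite satisfiability without using copies.
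\end{abstract}

\section{Introduction}

In fluted logic, the arguments of an atom are the most recently quantified variables, listed in the order of their quantification. The sentence
\[\forall x_1 (P(x_1) \to \exists^{\geq 2} x_2 (R(x_1,x_2) \land \forall x_3 (R(x_2,x_3) \to S(x_1,x_2,x_3))))\]
belongs to $\FLC$, the fluted logic with equality and counting quantifiers. This logic has the finite model property and is decidable \cite{PH21}. In the related ordered logic of Herzig \cite{Herzig} all argument lists start from $x_1$, so that relations are seen only as labels on the tree of tuples.

Jaakkola \cite{Jaakkola} presented ordered and fluted logic as algebras of relation operators, in the framework of \cite{JK}, and examined the effect of adding further operators. The effect can be drastic. Fluted logic remains decidable with the equality operator, but he showed that it becomes undecidable with the operator which swaps the last two coordinates. Later work added more cases. Fluted logic remains decidable with periodic counting \cite{Kojelis}, and also when argument lists may move back and forth between neighbouring variables \cite{BKP}, whereas the latter logic is undecidable with counting \cite{Kojelis}. All of these results concern particular operators or syntactic patterns. They leave open whether a decidable logic of this kind can be extended in some way that nobody has thought of.

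In this article we answer that question for a semantically defined class of operators. We consider all operators that are \emph{local} and \emph{domain independent}. Locality means that the operator acts on a fixed number of last coordinates and treats the others as parameters, as generalized quantifiers do. Domain independence means that it ignores elements which do not occur in its input. As a regularity condition, we allow an operator to be applied over finitely many disjoint copies of the domain. Our base logics are $\FLC_0$ and $\FLC_1$. In the first, argument lists such as $x_1x_2x_2x_3$ may repeat a variable. In the second they may also step back by one place, as in $x_1x_2x_1x_2x_3$.

Our first result is that $\FLC_0$ is maximal with respect to compactness and the finite model property. If an extension by operators as above has both properties, then each of its operators is already expressible in $\FLC_0$. This has the form of Lindstr\"om's theorem \cite{Lindstrom}, with finite models in place of countable ones.

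Our second result is that $\FLC_1$ is maximal with respect to decidability over finite models. The logic is decidable, and it contains both $\FLC$ and the two-variable logic with counting $\mathrm{C}^2$. If an operator as above is first-order definable, then either it is expressible in $\FLC_1$ over finite models, or adding it and its copies makes finite satisfiability undecidable. The dividing line comes from ordered logic: the harmless operators are those that see a finite input only as a labelled tree. For operators acting on at most two coordinates, we also obtain such a dichotomy over $\FLC$ itself and without copies.

The main difficulty is that nothing is known about how an arbitrary operator behaves. Our method is to take a finite input on which the operator sees more than a tree, and to pull this input apart for as long as the operator does not notice. In the resulting configuration the operator detects every identification of elements. We can then use the operator to force these identifications for all values of the parameters at once.

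The closest maximality result that we know of is in \cite{BKP}: the adjacent fragment cannot be extended by further argument lists. That result is syntactic. The adjacent fragment is incomparable with $\FLC_1$, which is thus a maximal and not a greatest decidable logic. Known Lindstr\"om theorems for modal, guarded and finite variable logics typically assume invariance under a suitable bisimulation \cite{BCV,OP,HO}. Here invariance is derived. Domain independence is also the assumption made in the Lindstr\"om theorem for relation algebra in \cite{BCV}. On binary relations, our invariance condition is a variant of the one by which van Benthem \cite{vB} characterized Boolean combinations of iterated unary quantifiers, a class whose limit is known as the Frege boundary \cite{Keenan}. Our decidability proof follows the variable elimination method of \cite{PST,PH21}. A decidable common extension of $\FLC$ and $\mathrm{C}^2$ already appears in \cite{PH21}.

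\section{Algebraic way of extending logics}

Vocabularies are relational and may contain nullary symbols. We identify tuples with words and call their entries letters. If $X \subseteq A^{n+d}$ and $\oa \in A^n$, we write $X[\oa] = \{w \in A^d \mid \oa w \in X\}$.

\begin{definition}
Fix $m \geq 1$ and $d_0,\dots,d_m \in \mathbb{N}$. An \textbf{input} is a tuple $\cI = (w;X_1,\dots,X_m)$, where $w$ is a word of length $d_0$ and $X_i$ is a set of words of length $d_i$. It is finite if all $X_i$ are. An \textbf{operator} is a class $F$ of inputs such that
\[\cI \in F \iff \pi(\cI) \in F\]
for every injective map $\pi$ on the letters of $\cI$. The \textbf{width} of $F$ is $\max_i d_i$. For relations $X_i \subseteq A^{n+d_i}$ we define
\[F_n(X_1,\dots,X_m) = \{\oa w \in A^{n+d_0} \mid (w;X_1[\oa],\dots,X_m[\oa]) \in F\}.\]
\end{definition}

From now on the word operator always has this meaning. Locality is built into the definition of $F_n$, and domain independence into the fact that an input has no domain. An operator is \textbf{first-order definable} if one first-order formula defines $F_0$ over all domains. The operators $\neg,\cap,\exists$ of \cite{Jaakkola}, as well as its swap, equality and substitution operators, are of this kind and have width at most two. Further examples are counting quantifiers, composition, transitive closure, and the relativization of any Lindstr\"om quantifier. The cyclic permutation of all coordinates is not local.

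For words $w$ and $\oc$ of equal length, let $w \otimes \oc$ be the word of pairs $(w_j,c_j)$.

\begin{definition}
Let $\Sigma$ be a finite non-empty set of tags and let $\oc_0 \in \Sigma^{d_0}$. The \textbf{copy} $F^\Sigma_{\oc_0}$ of $F$ has an argument $X_{i,\oc}$ of arity $d_i$ for each $1 \leq i \leq m$ and $\oc \in \Sigma^{d_i}$. It contains $(w;(X_{i,\oc})_{i,\oc})$ if and only if
\[(w \otimes \oc_0; X_1,\dots,X_m) \in F, \quad \text{where } X_i = \{v \otimes \oc \mid \oc \in \Sigma^{d_i},\ v \in X_{i,\oc}\}.\]
For a set $\cF$ of operators, $\cF^*$ is the set of all copies of its members.
\end{definition}

Thus a copy applies $F$ over $A \times \Sigma$ instead of $A$. When $\Sigma$ is a singleton we recover $F$. Copies of first-order definable operators are first-order definable.

\section{Relevant fragments and maximality results}

Throughout the article $k \in \{0,1\}$. A \textbf{$k$-walk} is a finite sequence $f$ of positive integers such that $|f(j+1)-f(j)| \leq 1$ for all $j$, and $f(j) \geq f(i)-k$ whenever $i<j$. For a word $w$ we write $w^f = w_{f(1)}w_{f(2)}\cdots$.

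\begin{definition}
The sets $\FLC_k^n$, for $n \in \mathbb{N}$, are defined as follows.
\begin{enumerate}
\item $\FLC_k^n$ contains the atoms $R((x_1\cdots x_n)^f)$, where $f$ is a $k$-walk with values at most $n$. It also contains the atoms $x_i = x_j$, where $i,j \leq n$ and $|i-j| \leq k+1$.
\item $\FLC_k^n$ is closed under Boolean connectives.
\item If $\varphi \in \FLC_k^{n+1}$, then $\exists^{\geq t}x_{n+1}\varphi \in \FLC_k^{n'}$ for all $t \in \mathbb{N}$ and $n' \geq n$.
\end{enumerate}
The sentences of $\FLC_k$ are the members of $\FLC_k^0$.
\end{definition}

The logic $\FLC$ is obtained by requiring $n'=n$ and by allowing only atoms whose argument list is a suffix of $x_1\cdots x_n$. Every word over $\{x_n,x_{n+1}\}$ is an admissible argument list in $\FLC_1$. Hence every sentence of $\mathrm{C}^2$ becomes a sentence of $\FLC_1$ when its variables are re-indexed.

If $L$ is one of these logics, then $L[\cF]$ is obtained by adding a formation rule for each $F \in \cF$. From formulas $\varphi_i$ at levels $n+d_i$, it forms the formula $F_n(\varphi_1,\dots,\varphi_m)$ at level $n+d_0$, and in $\FLC_k$ also at all higher levels. The new formula defines the result of applying $F_n$ to the relations defined by the $\varphi_i$. A logic is \textbf{compact} if a countable set of its sentences has a model whenever each finite subset does. Extensions by first-order definable operators are compact.

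\begin{definition}
An operator $F$ is \textbf{expressible} in $\FLC_k$ (over finite models) if, given $n$, one can compute an $\FLC_k$-sentence over $\{Y,X_1,\dots,X_m\}$ which is equivalent (over finite models) to the equation $Y = F_n(X_1,\dots,X_m)$.
\end{definition}

We next describe the operators that will turn out to be harmless. The \textbf{recent} letters of a word are its last $k+1$ distinct letters, or all of its letters if there are fewer. A position $j$ of a word $w$ is
\begin{itemize}
\item a \textbf{stay}, if $w_j = w_{j-1}$;
\item a \textbf{return}, if it is not a stay but $w_j$ is recent in $w_1\cdots w_{j-1}$;
\item \textbf{new} otherwise.
\end{itemize}
Returns occur only if $k=1$. The \textbf{shape} $\sh(w)$ is the sequence of the kinds of the positions of $w$. A word, or a shape, is \textbf{reduced} if it has no stays and no two consecutive returns. The \textbf{reduct} $\red(w)$ is obtained by deleting all stays and then deleting pairs of consecutive returns for as long as possible. For instance, the reduct of $aabab\,c$ is $abab\,c$ if $k=0$, and $ab\,c$ if $k=1$.

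\begin{definition}
Let $\cI = (w;X_1,\dots,X_m)$ be a finite input and put $X_0 = \{w\}$. The \textbf{tree} of $\cI$ consists of all prefixes of the words $\red(v)$, $v \in X_0 \cup \dots \cup X_m$, ordered by the prefix relation. A node $u$ is labelled by $\sh(u)$ and by the set
\[\{(i,\sh(v)) \mid v \in X_i,\ \red(v) = u\}.\]
An operator $F$ is \textbf{$k$-ordered} if, for finite inputs $\cI$, membership in $F$ depends only on the isomorphism type of this labelled tree.
\end{definition}

\begin{example}
A quantifier over one binary relation is $0$-ordered if and only if, on finite relations, it depends only on the multiset which records the size of each non-empty row and whether that row contains a loop. The swap operator is not $k$-ordered, because $(ab;\{ba\})$ and $(ab;\{cd\})$ have isomorphic trees. The operator $X \mapsto \{ab \mid aba \in X\}$ is $1$-ordered but not $0$-ordered. The operator $X \mapsto \{abc \mid abcba \in X\}$ is neither.
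\end{example}

We can now state the results. They are summarized in Table~\ref{tab}.

\begin{theorem}\label{thm:base}
$\FLC_0$ has the finite model property. The satisfiability and finite satisfiability problems for $\FLC_0$ and $\FLC_1$ are \textsc{Tower}-complete.
\end{theorem}

\begin{theorem}\label{thm:fmp}
Let $\cF$ be a set of operators. The logic $\FLC_0[\cF^*]$ is compact and has the finite model property if and only if every $F \in \cF$ is expressible in $\FLC_0$.
\end{theorem}

\begin{theorem}\label{thm:dec}
Let $\cF$ be a finite set of operators such that $\FLC_1[\cF^*]$ is compact, for instance a finite set of first-order definable operators. The following are equivalent.
\begin{enumerate}
\item The finite satisfiability problem for $\FLC_1[\cF^*]$ is decidable.
\item Every $F \in \cF$ is $1$-ordered.
\item Every $F \in \cF$ is expressible in $\FLC_1$ over finite models.
\end{enumerate}
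The implication from 1 to 2 holds without compactness.
\end{theorem}

\begin{theorem}\label{thm:two}
Let $F$ be an operator of width at most two. If $F$ is not $0$-ordered, then both satisfiability and finite satisfiability are undecidable for $\FLC[F]$. If $F$ is $0$-ordered and first-order definable, then finite satisfiability is decidable for $\FLC[F]$.
\end{theorem}

\begin{table}[t]
\centering\small
\begin{tabular}{|l|l|l|l|}
\hline
Logic & Assumption on $F$ & Property & Holds iff $F$ is \\
\hline
$\FLC_0[\{F\}^*]$ & none & compactness and FMP & expressible in $\FLC_0$ \\
$\FLC_1[\{F\}^*]$ & first-order & decidable FinSat & $1$-ordered \\
$\FLC[F]$ & first-order, width $\leq 2$ & decidable FinSat & $0$-ordered \\
\hline
\end{tabular}
\caption{\label{tab}Extensions by a local, domain independent operator $F$. FMP is the finite model property and FinSat is finite satisfiability.}
\end{table}

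\section{Walks, patterns and normal forms}

This section collects the tools that are shared by the later proofs.

\begin{lemma}\label{lem:walk}
\begin{enumerate}
\item A composition of $k$-walks is a $k$-walk.
\item The shape $\rho$ of $\red(w)$ depends only on the shape $\sigma$ of $w$. There is a $k$-walk $f_\sigma$ from $1$ to $|\rho|$ such that $u \mapsto u^{f_\sigma}$ is a bijection from the words of shape $\rho$ onto the words of shape $\sigma$, with inverse $\red$. For the empty shape, $f_\sigma$ is empty.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $f,g$ be $k$-walks and let $i<j$. If $f(j) \geq f(i)$, then $g(f(j)) \geq g(f(i))-k$ because $g$ is a $k$-walk. Otherwise $0 < f(i)-f(j) \leq k$, and the same inequality holds because $g$ changes by at most one in each step. The composition clearly changes by at most one in each step too.

A stay leaves the list of recent letters, ordered by last occurrence, unchanged, and a return transposes it. So the deletions which produce $\red(w)$ do not affect the kinds of the remaining positions. The deletion of a stay is undone by a walk $(1,\dots,i,i,i+1,\dots)$. The deletion of two returns from a word without stays is undone by a walk $(1,\dots,i,i-1,i,i+1,\dots)$. We let $f_\sigma$ be the composition of these walks.
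\end{proof}

By the first item, substituting variables along a $k$-walk turns atoms of $\FLC_k$ into atoms of $\FLC_k$. We also need two kinds of formulas. For a reduced shape $\rho$, the formula $\chi_\rho$ says that its arguments have shape $\rho$. It is the conjunction of the formulas $x_j \neq x_{j-1}$ and, if $k=1$, of $x_j = x_{j-2}$ or $x_j \neq x_{j-2}$ according to whether $j \geq 3$ is a return or new. For an $r$-ary symbol $R$, the sentence
\[\Det_l(R) := \bigwedge_{l \leq j < r} \forall x_1 \dots \forall x_j \exists^{\leq 1} x_{j+1} \exists x_{j+2} \dots \exists x_r\, R(x_1,\dots,x_r)\]
says that a tuple of $R$ is determined by its first $l$ entries.

A \textbf{pattern} is a finite non-empty set $T$ of reduced words which is closed under prefixes. For a non-empty node $u \in T$, we write $u^-$ for its parent and $\ell(u)$ for its last letter. We call $u$ new if its last position is new. Otherwise $\ell(u) = \ell(u^{--})$. A word is \textbf{over} $T$ if its reduct is in $T$, and an input is over $T$ if all of its words are.

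A \textbf{relettering} is a shape-preserving tree isomorphism $g$ from $T$ onto a pattern. It extends to words over $T$ by $g(v) = g(\red(v))^{f_{\sh(v)}}$, and thereby to inputs over $T$. Two finite inputs $\cI,\cI'$ have isomorphic labelled trees if and only if $\cI' = g(\cI)$ for some relettering $g$ of the tree of $\cI$.

A \textbf{clause} is a sentence $\forall x_1 \dots \forall x_n \beta$ of $\FLC_k$ in which $\beta$ is a Boolean combination of atoms and of formulas $\exists^{\geq t} x_{n+1}\theta$ with $\theta$ quantifier-free. By naming subformulas with fresh symbols, every sentence of $\FLC_k$ is turned into a conjunction of clauses which is satisfiable over the same domains. The same device removes expressible operators.

\begin{lemma}\label{lem:elim}
Suppose that every member of a finite set $\cF$ is expressible in $\FLC_k$ (over finite models). From a sentence $\varphi$ of $\FLC_k[\cF^*]$ one can compute a sentence $\varphi'$ of $\FLC_k$, with additional symbols, such that the (finite) models of $\varphi$ are exactly the restrictions of the (finite) models of $\varphi'$ to the vocabulary of $\varphi$.
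\end{lemma}
\begin{proof}
Name each application of an operator, and each of its arguments, by a fresh symbol. This leaves $\FLC_k$-sentences and equations $Y_{\oc} = (F^\Sigma_{\oc})_n(\dots)$. Adding more fresh symbols, we may assume that such equations come in groups which share their arguments and have one member for each $\oc \in \Sigma^{d_0}$.

A group holds over $A$ if and only if $Y = F_n(X_1,\dots,X_m)$ holds over $A \times \Sigma$, where $Y$ and $X_i$ are assembled from the $Y_{\oc}$ and $X_{i,\oc}$ and ignore the tags of the $n$ parameters. Take the $\FLC_k$-sentence for this equation and translate it back to $A$, keeping track of the tags of the variables. Each atom becomes an atom with the same argument list, or a truth value. A formula $\exists^{\geq t}x\,\psi$ becomes the disjunction of the formulas $\bigwedge_{c \in \Sigma} \exists^{\geq t_c}x\,\psi_c$ with $\sum_c t_c = t$, where $\psi_c$ is the translation of $\psi$ in which $x$ has tag $c$.
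\end{proof}

\section{Decidability of the base logics}

We prove Theorem~\ref{thm:base} by reducing $\FLC_k$ to counting logic with $k+1$ variables. The first step is to straighten the argument lists. A walk is \textbf{straight} if it has the form $(i,i+1,\dots,j)$, possibly empty, or if $k=1$ and it has the form $(i+1,i)$. A clause is straight if all of its atoms, other than equalities, use straight walks.

\begin{lemma}\label{lem:core}
One can assign to each word $w$ a word $\mathrm{core}(w)$, no longer than $w$, so that the following hold.
\begin{enumerate}
\item The word $w$ is determined by $\sh(w)$ and $\mathrm{core}(w)$.
\item If $u$ is reduced and $f$ is a $k$-walk, then $\mathrm{core}(u^f) = u^h$ for a straight walk $h$. Both $h$ and $\sh(u^f)$ can be computed from $f$ and $\sh(u)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $k=0$ take $\mathrm{core}(w) = \red(w)$. Let $k=1$. The \emph{trace} of $w$ is obtained by listing the sets $\{w_{j-1},w_j\}$, omitting the singletons and merging equal neighbours. A position $j \geq 2$ is a stay if its set is a singleton, a return if its set repeats the previous non-singleton, and new if its set starts the next member of the trace.

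If the trace has at most one member, let the core list the distinct letters of $w$ in the order of their first occurrence. Otherwise let the trace be $e_1,\dots,e_r$, and let $s_l$ be the common letter of $e_l$ and $e_{l+1}$. Any word with this trace passes from $e_l$ to $e_{l+1}$ at $s_l$. So for $1<l<r$ it crosses $e_l$ an even number of times if and only if $s_{l-1}=s_l$. There is therefore a unique shortest word with this trace. It crosses $e_1$ and $e_r$ once and every other member once or twice. We take this word as the core.

The shape, the trace and the first letter determine a word, position by position. The core determines the trace. If the trace has at most one member, the core also gives the first letter. Otherwise the first letter is determined by $s_1$ and the number of crossings of $e_1$, which can be read from the shape. This proves item 1.

For item 2, the case of the empty walk is trivial, so let $\{i,\dots,j\}$ be the range of $f$. Once a $1$-walk has moved between $l$ and $l+1$, it never visits $l-1$. Hence $u^f$ has the same trace as $u_i\cdots u_j$. Two consecutive steps of $u$ cross the same set exactly when the second is a return, so $\sh(u^f)$ is determined by $f$ and $\sh(u)$. If the trace has at most one member, the core consists of $u_{f(1)}$ and at most one of its neighbours. Otherwise note that $u_i \cdots u_j$ is reduced, and so crosses each member of the trace once or twice. The core is then obtained by dropping the first letter if the first member is crossed twice, and the last letter if the last member is crossed twice.
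\end{proof}

\begin{lemma}\label{lem:straight}
From a conjunction of clauses one can compute a conjunction of straight clauses, with no more variables, which is satisfiable over the same domains.
\end{lemma}
\begin{proof}
Consider a clause $\forall x_1 \dots \forall x_n \beta$. By Lemma~\ref{lem:walk} it is equivalent to the conjunction, over all shapes $\sigma$ of length $n$, of the clauses
\[\forall x_1 \dots \forall x_r (\chi_\rho \to \beta_\sigma).\]
Here $\rho$ is the reduced form of $\sigma$, $r = |\rho|$, and $\beta_\sigma$ results from replacing $x_j$ by $x_{f_\sigma(j)}$ for $j \leq n$ and $x_{n+1}$ by $x_{r+1}$. This substitution follows a $k$-walk, because $f_\sigma$ ends in $r$.

Now consider a subformula $\exists^{\geq t}x_{r+1}\theta$ of $\beta_\sigma$. The recent letters of $x_1 \cdots x_r$ are its last $\min(r,k+1)$ entries, and these are distinct. We count them separately by substituting them for $x_{r+1}$, which again follows a $k$-walk. The other witnesses are counted by formulas $\exists^{\geq t'}x_{r+1}(\chi_{\rho'} \land \theta)$, where $\rho'$ extends $\rho$ by a new position. After this, every atom is evaluated along a $k$-walk on a tuple whose shape is known and reduced.

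For each symbol $R$, shape $\sigma$ and length $l$ up to the arity of $R$, introduce an $l$-ary symbol $R_{\sigma,l}$. A model $\mathfrak{B}$ of the new vocabulary induces a model $\mathfrak{A}$ with the same domain, in which $w \in R^{\mathfrak{A}}$ if and only if $\mathrm{core}(w) \in R^{\mathfrak{B}}_{\sh(w),|\mathrm{core}(w)|}$. By item 1 of Lemma~\ref{lem:core}, every model $\mathfrak{A}$ arises in this way. By item 2, each atom can be replaced by a straight atom of the new vocabulary.
\end{proof}

\begin{lemma}\label{lem:reduce}
Let $n \geq k+1$. From a conjunction of straight clauses with at most $n+1$ variables one can compute a conjunction of straight clauses with at most $n$ variables which is satisfiable over the same domains.
\end{lemma}
\begin{proof}
Merge the clauses which have $n$ outer universal quantifiers into one clause $\forall x_1 \dots \forall x_n \beta$. Symbols of arity $n+1$ occur only in $\beta$, and only as $R(x_1,\dots,x_{n+1})$. Call these the top atoms. Call an atom a side atom if it contains $x_{n+1}$ but not $x_1$. The only other atom which can contain $x_{n+1}$ is the equality between $x_1$ and $x_{n+1}$, and only if $n=k+1$. Let $t \geq 1$ bound the thresholds in $\beta$, and let $q$ be the number of truth assignments to the top atoms.

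Fix interpretations for the symbols of arity at most $n$, and fix $\oa \in A^n$. Divide the elements $b$ into classes according to the truth values at $\oa b$ of the side atoms and, if $n=k+1$, of $x_1=x_{n+1}$. Interpreting the top atoms on $\{\oa\} \times A$ amounts to dividing each class into $q$ possibly empty parts. These choices are independent for different tuples $\oa$. The truth of $\beta$ at $\oa$ depends only on the atoms without $x_{n+1}$ and on the sizes of the parts, truncated at $t$. A class of size at least $tq$ admits exactly those sequences of truncated sizes in which some entry equals $t$. So whether $\beta$ can be made true at $\oa$ is a computable function of the atoms without $x_{n+1}$ and of the sizes of the classes, truncated at $tq$.

For every truth assignment $\eta$ to the side atoms and every $j \leq tq+1$, introduce a symbol $Q_{\eta,j}$ with the definition
\[\forall x_2 \dots \forall x_n (Q_{\eta,j}(x_2,\dots,x_n) \leftrightarrow \exists^{\geq j}x_{n+1}\,\eta).\]
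After lowering all indices by one, this is a straight clause with $n$ variables. If $n>k+1$, the atoms $Q_{\eta,j}(x_2,\dots,x_n)$ give the truncated sizes of the classes. If $n=k+1$, we must also know which assignment $\eta$ is realized by $b=a_1$. This is expressed by substituting $x_1$ for $x_{n+1}$ in the side atoms, and the resulting atoms are straight.

Hence a quantifier-free straight formula $\beta'(x_1,\dots,x_n)$ says that $\beta$ can be made true. We replace the clause by the definitions above and by $\forall x_1 \dots \forall x_{n-1} \neg\exists^{\geq 1}x_n \neg\beta'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:base}]
The two lemmas turn a sentence of $\FLC_k$ into a counting sentence with $k+1$ variables which is satisfiable over the same domains. If $k=0$, a model of the latter stays a model when each $1$-type is cut down to at most $t$ elements, where $t \geq 1$ bounds the thresholds. This gives the finite model property. In both cases we have a sentence of $\mathrm{C}^2$, whose satisfiability and finite satisfiability problems are in \textsc{NexpTime} \cite{PH05}. There are linearly many steps, each with the same elementary time bound, so the procedure is in \textsc{Tower}. Fluted logic is already \textsc{Tower}-hard and has the finite model property \cite{PST}.
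\end{proof}

\section{Extensions by ordered operators}

In this section we show that a $k$-ordered operator is expressible over finite models whenever it yields a compact logic. The point is that such an operator can count only up to a fixed threshold. To \emph{remove} a subtree from an input means to delete all words whose reducts lie in that subtree.

\begin{lemma}\label{lem:twins}
Suppose that $F$ is $k$-ordered and that $\FLC_k[F]$ is compact. For every finite labelled tree $S$ there is a number $t_S \geq 1$ with the following property. If a node in the tree of a finite input has more than $t_S$ children whose subtrees are isomorphic to $S$, then removing one of these subtrees does not affect membership in $F$.
\end{lemma}
\begin{proof}
Suppose that there are counterexamples $(w;X_1,\dots,X_m)$ with $N$ such subtrees, for arbitrarily large $N \geq 2$. The roots of the subtrees are new, since a node has at most one child that is not. None of the subtrees contains $\red(w)$, since only one node has a label with index $0$.

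Reletter the counterexample so that all new nodes get distinct last letters, except that corresponding nodes strictly below the $N$ roots get the same letter. This is a relettering, because the new nodes on any branch, and any two siblings, still have different last letters. As $F$ is $k$-ordered, the result is again a counterexample. Let $P$ be the set of the last letters of the $N$ roots. The word $w$ does not meet $P$. The words of $X_i$ which meet $P$ are exactly the words $v[y]$ with $v \in V_i$ and $y \in P$. Here $V_i$ is a finite set of words over some constant letters and one placeholder, and $v[y]$ puts $y$ for the placeholder. The placeholder occupies exactly one new position of $v$. Up to the names of the constants, the sets $V_i$ depend only on $S$.

We describe this situation by a sentence $\theta$ of $\FLC_k[F]$. It uses a unary symbol $P$, a singleton $P_0 \subseteq P$, and for each constant a singleton. These last singletons are disjoint from $P$ and from each other. For $v \in \bigcup_i V_i$, we force a symbol $R_v$ to denote $\{v[y] \mid y \in P\}$ by three conditions:
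\begin{itemize}
\item if $\ob$ has the shape of $\red(v)$ and its entries lie in the unary relations prescribed by $\red(v)$, then $\ob^{f_{\sh(v)}} \in R_v$;
\item the entries of every tuple of $R_v$ lie in the unary relations prescribed by $v$;
\item $\Det_l(R_v)$, where $l$ is the first position of the placeholder in $v$.
\end{itemize}
The sentence further says that the tuples of $X_i$ which meet $P$ are those in $\bigcup_{v \in V_i}R_v$, and that $X_i'$ consists of the tuples of $X_i$ which do not meet $P_0$. Finally, it says that some tuple which does not meet $P$ belongs to exactly one of $F_0(X_1,\dots,X_m)$ and $F_0(X'_1,\dots,X'_m)$.

The counterexamples give models of $\theta$ with arbitrarily large $P$. By compactness, $\theta$ has a model in which $P$ is infinite. Extend a bijection $P \to P \setminus P_0$ by the identity. This injective map sends each $X_i$ onto $X_i'$ and fixes all tuples which do not meet $P$. This contradicts the definition of an operator.
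\end{proof}

The \textbf{$t$-type} of a node in a finite labelled tree is defined recursively. It consists of the label of the node and, for each $t$-type, the number of children of that type, truncated at $t$. In the trees of the inputs of a given operator there are only finitely many $t$-types.

\begin{lemma}\label{lem:express}
If $F$ is $k$-ordered and $\FLC_k[F]$ is compact, then $F$ is expressible in $\FLC_k$ over finite models.
\end{lemma}
\begin{proof}
Let $d$ be the width of $F$. We prune the tree of a finite input at depths $j = d,d-1,\dots,1$ in turn. At depth $j$ we remove subtrees until at most $t_j$ isomorphic sibling subtrees of any kind remain. Once $t_d,\dots,t_{j+1}$ are fixed and the lower levels are pruned, only finitely many isomorphism types $S$ can occur at depth $j$. We let $t_j$ be the largest of their numbers $t_S$. By Lemma~\ref{lem:twins}, pruning does not affect membership in $F$. Let $t \geq 1$ bound all the $t_j$. By induction, the $t$-type of a node determines its pruned subtree up to isomorphism. So membership in $F$ depends only on the $t$-type of the root.

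Now fix $n$. Given parameters $\oa$, form the tree of the sets $X_1[\oa],\dots,X_m[\oa]$, without a word $w$. The \emph{value} of a reduced word of length at most $d$ is its $(t+1)$-type in this tree if it is a node, and otherwise it is just its shape, marked as absent. For each value $\pi$, with shape $\rho$ of length $j$, there is a formula $\psi_\pi \in \FLC_k^{n+j}$ which says that $\overline{y} = x_{n+1}\cdots x_{n+j}$ has value $\pi$ with respect to the parameters $x_1,\dots,x_n$. We construct it by downward induction on $j$. The shape is described by $\chi_\rho(\overline{y})$. The label is described by the atoms $X_i(x_1,\dots,x_n,\overline{y}^{f_\sigma})$ for the shapes $\sigma$ of length $d_i$ that reduce to $\rho$. These atoms are admissible, because $f_\sigma$ starts from $1$. The children are counted by formulas $\exists^{\geq l}x_{n+j+1}\psi_{\pi'}$. A word is absent exactly when none of these atoms holds and all of its children are absent.

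Adding $w$ to the tree affects only the branch which leads to $\red(w)$. At each node of this branch, at most one child is added or changes its type. A number known up to $t+1$ is still known up to $t$ after subtracting one. Working upwards, we see that the $t$-type of the root is determined by $\sh(w)$ and the values of the prefixes of $\red(w)$. So for each shape $\sigma$ of length $d_0$, with reduced form $\rho$ of length $j$, some Boolean combination $\gamma_\sigma$ of the formulas $\psi_\pi$ says that $\overline{y}^{f_\sigma}$ is accepted. Over finite models, $Y = F_n(X_1,\dots,X_m)$ is equivalent to
\[\bigwedge_\sigma \forall x_1 \dots \forall x_{n+j}\bigl(\chi_\rho(\overline{y}) \to (Y(x_1,\dots,x_n,\overline{y}^{f_\sigma}) \leftrightarrow \gamma_\sigma)\bigr).\]
This sentence is computable from $n$ and the fixed finite list of accepted $t$-types.
\end{proof}

\section{Extensions by unordered operators}

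Throughout this section $F$ is an operator which is not $k$-ordered. We show that it can be used to force two independently chosen elements to be equal.

A relettering $g$ of a pattern $T$ is \textbf{faithful} if $\cI \in F \iff g(\cI) \in F$ for all inputs $\cI$ over $T$. Compositions and inverses of faithful reletterings are faithful, and so is every relettering induced by an injective map on letters. A relettering $g$ is a \textbf{splitting} if
\[\ell(g(u)) = \ell(g(v)) \implies \ell(u) = \ell(v)\]
for all non-empty $u,v \in T$. The pattern $T$ is \textbf{rigid} if every faithful splitting of $T$ also satisfies the converse implication. Two distinct new nodes $u,v \in T$ form a \textbf{critical pair} if $\ell(u)=\ell(v)$ and no other two new nodes among the prefixes of $u$ and $v$ have the same last letter.

\begin{lemma}\label{lem:rigid}
There is a rigid pattern which has a critical pair and whose depth is at most the width of $F$.
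\end{lemma}
\begin{proof}
Since $F$ is not $k$-ordered, there is an unfaithful relettering $g : T_1 \to T_2$ between the trees of two inputs. For $i=1,2$, choose a faithful relettering $h_i : T_i \to T_i'$ such that $T_i'$ has as many letters as possible. Both $T_i'$ are rigid, because a splitting which violates the converse implication increases the number of letters.

Suppose that in both $T'_1$ and $T'_2$ distinct new nodes have distinct last letters. Then $h_2 g h_1^{-1}$ is induced by a bijection between the letters, so it is faithful. But then so is $g$, a contradiction. Hence one of the two patterns has distinct new nodes $u,v$ with $\ell(u)=\ell(v)$.

Choose $u,v$ so that the number of nodes which are prefixes of $u$ or $v$ is minimal. Suppose that these prefixes include another such pair. If $u$ and $v$ are incomparable, that pair has fewer prefixes. If, say, $u$ is a prefix of $v$, then by minimality the other pair is $u',v$ for some $u' \neq u$, and the pair $u,u'$ has fewer prefixes. So $u,v$ is critical.
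\end{proof}

Fix such a pattern $T$, with set of letters $\Sigma$ and critical pair $u,v$, and put $c = \ell(u) = \ell(v)$. The first occurrence of any letter in a word is new. Therefore:
\begin{equation}\label{eq:crit}
\begin{minipage}{0.85\textwidth}
if $t \notin \{u,v\}$ is a new prefix of $u$ or $v$, then $\ell(t) \neq c$, and $\ell(t)$ occurs only in those prefixes of $u$ and $v$ which extend $t$.
\end{minipage}
\end{equation}

The next lemma is the main tool of the article. The maps $e_{\oa}$ in it need not be injective.

\begin{lemma}\label{lem:gadget}
Let $n \in \mathbb{N}$. For each $s \in T$ let $G_s$ be a symbol of arity $n+|s|$, and write $D$ for the symbol of the empty word. There is a sentence $\Gamma$ of $\FLC_k[\{F\}^*]$ such that a model $\mathfrak{A}$ of these symbols can be expanded to a model of $\Gamma$ if and only if there are maps $e_{\oa} : \Sigma \to A$, for $\oa \in D$, with
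\[G_s = \{\oa\, e_{\oa}(s) \mid \oa \in D\} \quad \text{for all } s \in T.\]
\end{lemma}
\begin{proof}
Introduce a symbol $G_w$ also for every unreduced word $w$ over $T$ whose length is at most the width of $F$. The sentence $\Gamma$ says the following.
\begin{enumerate}
\item Let $s \in T$ be non-empty. Every tuple of $G_s$ extends a tuple of $G_{s^-}$, and every tuple of $G_{s^-}$ has exactly one extension in $G_s$. If $s$ ends in a return, then the last and third last entries of every tuple of $G_s$ are equal.
\item Let $w$ be unreduced. Then $\Det_n(G_w)$ holds, and $\oa\,\ob \in G_{\red(w)}$ implies $\oa\,\ob^{f_{\sh(w)}} \in G_w$.
\item Let $\cI = (w;X_1,\dots,X_m)$ be one of the finitely many inputs over $T$. Apply $(F^\Sigma_w)_n$, taking as the argument with index $(i,s)$ the relation $G_s$ if $s \in X_i$, and the empty relation otherwise. Every tuple of $G_w$ which begins with a tuple of $D$ belongs to the result if $\cI \in F$, and does not belong to it if $\cI \notin F$.
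\end{enumerate}
Suppose that conditions 1 and 2 hold, and let $\oa \in D$. Each set $G_s[\oa]$ has exactly one member $\ob_s$. For $s \in T$ put $g(s) = \ob_s \otimes s$. This map preserves prefixes, and the tags make it injective. It also preserves shapes: the tags exclude stays and additional returns, and condition 1 keeps the returns of $s$. So $g$ is a relettering, and the tags make it a splitting. By condition 2, $g(w) = \ob_w \otimes w$ holds for the unreduced words as well. Hence condition 3 holds at $\oa$ if and only if $g$ is faithful.

In a model of $\Gamma$, rigidity now shows that the last entry of $\ob_s$ depends only on $\ell(s)$. This defines $e_{\oa}$. Conversely, given the maps $e_{\oa}$, define all relations $G_w$ by the displayed formula. Conditions 1 and 2 hold. The relettering $g$ is induced by the injective map $l \mapsto (e_{\oa}(l),l)$, so it is faithful.
\end{proof}

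\begin{lemma}\label{lem:infinity}
If $F$ is not $0$-ordered, then $\FLC_0[\{F\}^*]$ lacks the finite model property.
\end{lemma}
\begin{proof}
Here $k=0$, so all non-empty nodes are new. Assume $|u| \leq |v|$. Then $|v| \geq 2$. The node $v^-$ is not a prefix of $u$, since it does not end in $c$ and its only child ending in $c$ is $v$. By \eqref{eq:crit}, the letter $b = \ell(v^-)$ does not occur in $u$. Take $\Gamma$ with $n=1$, put $r = 1+|v|$, and add the sentences
\begin{gather*}
\forall x_1 G_u(x_1,\dots,x_1), \qquad \forall x_1 \exists^{\leq 1}x_2\, S(x_1,x_2), \qquad \exists x_1 \neg P(x_1),\\
\forall x_1 \dots \forall x_r (G_v(x_1,\dots,x_r) \to P(x_{r-1}) \land S(x_{r-1},x_r)).
\end{gather*}
In a model, every element $a$ is in $D$ and satisfies $e_a(c)=a$. So $a$ is the $S$-successor of the element $e_a(b) \in P$. Thus a partial function maps the proper subset $P$ onto the whole domain, and the model is infinite.

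There is a model with domain $\mathbb{N}$. Let $e_a(b) = a+1$ and $e_a(l) = a$ for $l \neq b$. Let $P$ be the set of positive integers and $S$ the predecessor relation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fmp}]
Suppose that $\FLC_0[\cF^*]$ is compact and has the finite model property, and let $F \in \cF$. By Lemma~\ref{lem:infinity}, $F$ is $0$-ordered. Lemma~\ref{lem:express} then gives sentences $\theta_n$ of $\FLC_0$ which are equivalent over finite models to the equations $Y = F_n(X_1,\dots,X_m)$. The negation of this equivalence is a sentence of $\FLC_0[\cF^*]$. It has no finite model, and hence no model at all.

Conversely, suppose that every $F \in \cF$ is expressible. Apply Lemma~\ref{lem:elim}, using disjoint sets of fresh symbols for different sentences. Compactness follows from that of first-order logic, and the finite model property follows from Theorem~\ref{thm:base}.
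\end{proof}

\section{Undecidable extensions}

We will use two undecidable problems. The first is Hilbert's tenth problem \cite{Mat}, in the following form: decide whether a finite system of equations $\alpha=1$, $\alpha=\beta+\gamma$ and $\alpha=\beta\gamma$ has a solution in $\mathbb{N}$. We may assume that $\beta$ and $\gamma$ are distinct unknowns in each sum. Encoding such systems by comparisons of cardinalities is a known technique; see \cite{GOR,Kojelis}.

The second is the tiling problem. The finite sets of tiles which do not tile $\mathbb{N} \times \mathbb{N}$ are recursively inseparable from those which tile some finite torus \cite{GK,BGG}. Given a set of tiles, let $\tau$ be an $\FLC$-sentence which says that $P$ is non-empty, that every element of $P$ carries exactly one tile and has exactly one $H$-successor and one $V$-successor, both in $P$, and that the tiles match along $H$ and $V$. If $H$ and $V$ commute on $P$ in a model of $\tau$, then for any $p \in P$ the tiles of the elements $H^iV^j(p)$ tile $\mathbb{N}\times\mathbb{N}$. So it is enough to extend $\tau$ by sentences which force $H$ and $V$ to commute, and which have a finite model whenever some torus can be tiled.

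We say that a logic \textbf{captures} a condition on some relations if it has a sentence, with additional symbols, such that a model satisfies the condition exactly when it can be expanded to a model of the sentence. Different uses of a captured condition are always given disjoint additional symbols.

\begin{lemma}\label{lem:three}
If $F$ is not $1$-ordered, then $\FLC_1[\{F\}^*]$ captures one of the following conditions.
\begin{align*}
&\text{\rm(a)}\quad \forall x \forall y (D(x,y) \to \exists z\, R(y,z,x)),\\
&\text{\rm(b)}\quad \forall x \forall y (D(x,y) \to \exists z\, R(z,y,x)),\\
&\text{\rm(c)}\quad \forall x \forall y (D(x,y) \to \exists z (S(y,z) \land S'(x,z))).
\end{align*}
\end{lemma}
\begin{proof}
Let $T,u,v,c$ be as in the previous section, and take $\Gamma$ with $n=2$. For a new node $s$ of length at least two, let $t_s$ be its longest new proper prefix. If $t_s$ ends in $ab$, or is the one-letter word $b$, then $s = t_s\,\ell(s)$ or $s = t_s\,a\,\ell(s)$. Since $s$ is new, $\ell(s)$ differs from $b$, and from $a$ if $a$ exists.

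\emph{Case 1: possibly after exchanging $u$ and $v$, the node $t=t_v$ exists and is not a prefix of $u$.} Let $b = \ell(t)$. By \eqref{eq:crit}, $b$ occurs neither in $u$ nor in $t^-$. For a word $s$, let $\widehat{s}$ be the list of variables obtained by writing $x_1$ for $c$ and $x_2$ for every other letter. Add to $\Gamma$ the sentence
\[\forall x_1 \forall x_2 (D(x_1,x_2) \to G_u(x_1,x_2,\widehat{u}) \land G_{t^-}(x_1,x_2,\widehat{t^-})),\]
which belongs to $\FLC_1$. Add also the sentence which says that the last three entries of every tuple of $G_v$ are in $R$.

Let $(x,y) \in D$ in a model of these sentences, and put $e = e_{(x,y)}$ and $z = e(b)$. Then $e(c)=x$. The word $x\,y\,e(t^-)$ ends in $y$, because $t^-$ is empty or ends in a letter $a \neq c$. So the tuple $x\,y\,e(v)$ of $G_v$ ends in $(y,z,x)$ if $v=tc$, and in $(z,y,x)$ if $v=tac$. Thus (a) holds in the first case and (b) in the second. Conversely, if the respective condition holds, choose a witness $z$ for each $(x,y) \in D$. Let $e_{(x,y)}$ map $b$ to $z$, $c$ to $x$ and all other letters to $y$. Lemma~\ref{lem:gadget} gives the required expansion.

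\emph{Case 2: otherwise.} Assume $|u| \leq |v|$. Then $t = t_v$ exists and is a prefix of $u$. It is a proper prefix, as it does not end in $c$. So $t_u$ exists and extends $t$. Since we are not in Case 1, $t_u$ is a prefix of $v$, and it is a proper one because $|t_u| < |v|$. Hence $t_u = t$. It follows that $t$ ends in some $ab$, and that $u = tc$ and $v = tac$. As $u,v$ is critical, $c$ does not occur in $t$.

Let $\widehat{t}$ be obtained from $t$ by writing $x_2$ for $b$ and $x_1$ for every other letter. Add to $\Gamma$ the sentence $\forall x_1 \forall x_2 (D(x_1,x_2) \to G_t(x_1,x_2,\widehat{t}\,))$. Require also that the last two entries of every tuple of $G_u$ are in $S$, and that those of every tuple of $G_v$ are in $S'$. In a model, $z = e_{(x,y)}(c)$ is a witness for (c). Conversely, given witnesses $z$, we let $e_{(x,y)}$ map $b$ to $y$, $c$ to $z$ and all other letters to $x$.
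\end{proof}

\begin{lemma}\label{lem:undec}
If $F$ is not $1$-ordered, then the finite satisfiability problem for $\FLC_1[\{F\}^*]$ is undecidable.
\end{lemma}
\begin{proof}
Suppose first that (c) is captured. Add to $\tau$ that $P$ is the whole domain and that $K$ is the graph of a function. Impose (c) with $(D,S,S') = (H,V,K)$ and with $(D,S,S')=(V,H,K)$. These conditions say that $VH = K = HV$, so the tiling argument applies.

Suppose then that (a) or (b) is captured. Add $\Det_2(R)$. Add also that $R(x_1,x_2,x_3)$ implies $S(x_2,x_1)$ in case (a), and $S(x_1,x_2)$ in case (b). For each $y$, the relation $R$ now defines a partial function on $\{z \mid S(z,y)\}$ whose range includes $\{x \mid D(x,y)\}$. Treating $R$ as an additional symbol, we have captured the condition
\[|\{x \mid D(x,y)\}| \leq |\{z \mid S(z,y)\}| \quad \text{for all } y.\]
Using it twice, we capture equality of these cardinalities. In that case we say that $D$ and $S$ are balanced.

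Given a system of equations, take pairwise disjoint unary relations $P_\alpha$ for its unknowns. For $\alpha = 1$, say that $P_\alpha$ is a singleton. For $\alpha = \beta+\gamma$, say that $P_\alpha \times A$ and $(P_\beta \cup P_\gamma) \times A$ are balanced. For $\alpha = \beta\gamma$, say that a fresh symbol $M$ denotes the graph of a function $P_\alpha \to P_\beta$, and that $M$ and $P_\gamma \times P_\beta$ are balanced. All of these auxiliary binary relations can be defined in $\FLC_1$. In a finite model the numbers $|P_\alpha|$ solve the system. Conversely, every solution gives a finite model.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dec}]
Lemma~\ref{lem:undec} shows that 1 implies 2, without using compactness. Lemma~\ref{lem:express} shows that 2 implies 3. Lemma~\ref{lem:elim} and Theorem~\ref{thm:base} show that 3 implies 1.
\end{proof}

It remains to treat operators of width at most two. Here unary relations can take over the role of the tags.

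\begin{proof}[Proof of Theorem~\ref{thm:two}]
If $F$ is $0$-ordered and first-order definable, we apply Lemmas~\ref{lem:express} and~\ref{lem:elim} and Theorem~\ref{thm:base}, with $k=0$.

Suppose that $F$ is not $0$-ordered. Take $T$ from Lemma~\ref{lem:rigid}, with $k=0$. Its depth is at most two. So, up to order, its critical pair is $v = bc$ together with $u = c$ or $u = ac$, where $a,b,c$ are distinct.

We define a sentence $\Delta$ of $\FLC[F]$. It uses a unary symbol $D$, pairwise disjoint unary relations $U_l$ for the letters $l$ of $T$, and binary symbols $M_s$ for the non-empty nodes $s \in T$. For a node $l$, it says that every element of $D$ has exactly one $M_l$-successor, which is in $U_l$. For a node $ll'$, it says that every element of $U_l$ has exactly one $M_{ll'}$-successor, which is in $U_{l'}$. For the words over $T$ of length at most two, it defines relations $G_s$ as follows. The empty word gets $D$, a node $l$ gets $M_l$, and
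\begin{align*}
G_{ll'}(x_1,x_2,x_3) &\iff M_l(x_1,x_2) \land M_{ll'}(x_2,x_3) \qquad (l \neq l'),\\
G_{ll}(x_1,x_2,x_3) &\iff M_l(x_1,x_2) \land x_2=x_3.
\end{align*}
These definitions become fluted when we distinguish the cases $M_l(x_1,x_2)$ and $\neg M_l(x_1,x_2)$ before quantifying $x_3$. Finally, for each input $\cI=(w;X_1,\dots,X_m)$ over $T$, the sentence says that a tuple of $G_w$ which begins with an element of $D$ belongs to
\[F_1\Bigl(\bigcup_{s \in X_1}G_s,\dots,\bigcup_{s \in X_m}G_s\Bigr)\]
if and only if $\cI \in F$.

Let $p \in D$ in a model of $\Delta$. As the sets $U_l$ are disjoint, sending $s \in T$ to the unique member of $G_s[p]$ is a splitting. The last condition says that it is faithful. By rigidity,
\begin{equation}\label{eq:comm}
M_{bc}(M_b(p)) = M_c(p) \ \text{ if } u=c, \qquad M_{bc}(M_b(p)) = M_{ac}(M_a(p)) \ \text{ if } u=ac.
\end{equation}
Conversely, suppose that there are bijections $e_l : D \to U_l$ such that $M_l$ acts on $D$ as $e_l$ and $M_{ll'}$ acts on $U_l$ as $e_{l'}e_l^{-1}$. Then each of these splittings is induced by the injective map $l \mapsto e_l(p)$, so $\Delta$ holds.

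Now add to $\tau$ that $P$ is partitioned into sets $P_{ij}$, where $i,j \in \mathbb{Z}/2\mathbb{Z}$, and that $H$ maps $P_{ij}$ into $P_{i+1,j}$ and $V$ maps it into $P_{i,j+1}$. For each $i,j$ we add instances of $\Delta$ with $D = P_{ij}$ and $U_c = P_{i+1,j+1}$.
\begin{itemize}
\item If $u=ac$, we add one instance, with $U_b = P_{i+1,j}$, $U_a = P_{i,j+1}$, $M_b = M_{ac} = H$ and $M_a = M_{bc} = V$.
\item If $u=c$, we add two instances which share a symbol $M_c = K$. In one of them $(U_b,M_b,M_{bc}) = (P_{i+1,j},H,V)$, and in the other $(U_b,M_b,M_{bc}) = (P_{i,j+1},V,H)$.
\end{itemize}
All other symbols are fresh in each instance. By \eqref{eq:comm}, $H$ and $V$ commute on $P$ in every model.

If some torus can be tiled, then so can one with even sides. Let $P$ be this torus, let $P_{ij}$ be the parity classes, and put $K = HV$. In each instance, take $e_c = HV$, and take $e_a$ and $e_b$ to be $H$ or $V$ as indicated above. For every other letter $l$, add a fresh set $U_l$ outside $P$ with an arbitrary bijection $e_l : D \to U_l$. This gives a finite model. By recursive inseparability, both problems are undecidable.
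\end{proof}

\section{Conclusion}

We have shown that two small variations of fluted logic with counting are maximal among their compact extensions by local, domain independent operators and the copies of these. The logic $\FLC_0$ is maximal for the finite model property. The logic $\FLC_1$ is maximal for decidable finite satisfiability, when expressive power is measured over finite models. In both cases an operator can be added only if it sees finite relations as trees.

Several questions remain. Our proofs apply an operator to a bounded configuration inside a large model, and so they depend on domain independence. We do not know whether the results extend to all first-order definable generalized quantifiers. Beyond width two we also rely on copies, and we have no classification without them.

Finally, Theorem~\ref{thm:dec} concerns finite satisfiability. Condition (c) of Lemma~\ref{lem:three} makes general satisfiability undecidable too, but our treatment of conditions (a) and (b) works only over finite models. We leave it open which extensions of $\FLC_1$ are maximal for decidable general satisfiability.

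\begin{thebibliography}{99}
\bibitem{BKP} B.~Bednarczyk, D.~Kojelis and I.~Pratt-Hartmann. The adjacent fragment and Quine's limits of decision. arXiv:2409.01231, 2024.
\bibitem{vB} J.~van Benthem. Polyadic quantifiers. \emph{Linguistics and Philosophy} 12, 1989.
\bibitem{BCV} J.~van Benthem, B.~ten Cate and J.~V\"a\"an\"anen. Lindstr\"om theorems for fragments of first-order logic. \emph{Logical Methods in Computer Science} 5(3), 2009.
\bibitem{BGG} E.~B\"orger, E.~Gr\"adel and Y.~Gurevich. \emph{The Classical Decision Problem}. Springer, 1997.
\bibitem{GOR} E.~Gr\"adel, M.~Otto and E.~Rosen. Undecidability results on two-variable logics. \emph{Archive for Mathematical Logic} 38, 1999.
\bibitem{GK} Y.~Gurevich and I.~Koryakov. Remarks on Berger's paper on the domino problem. \emph{Siberian Mathematical Journal} 13, 1972.
\bibitem{HO} J.~H\"artter and M.~Otto. A class of generalised quantifiers for $k$-variable logics. Preprint, 2026.
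\bibitem{Herzig} A.~Herzig. A new decidable fragment of first order logic. In \emph{Abstracts of the Third Logical Biennial Summer School and Conference in Honour of S.~C.~Kleene}, 1990.
\bibitem{Jaakkola} R.~Jaakkola. Ordered fragments of first-order logic. arXiv:2103.08046, 2021.
\bibitem{JK} R.~Jaakkola and A.~Kuusisto. Algebraic classifications for fragments of first-order logic and beyond. arXiv:2005.01184, 2020.
\bibitem{Keenan} E.~Keenan. Beyond the Frege boundary. \emph{Linguistics and Philosophy} 15, 1992.
\bibitem{Kojelis} D.~Kojelis. On homogeneous models of fluted languages. arXiv:2411.19084, 2024.
\bibitem{Lindstrom} P.~Lindstr\"om. On extensions of elementary logic. \emph{Theoria} 35, 1969.
\bibitem{Mat} Y.~Matiyasevich. \emph{Hilbert's Tenth Problem}. MIT Press, 1993.
\bibitem{OP} M.~Otto and R.~Piro. A Lindstr\"om characterisation of the guarded fragment and of modal logic with a global modality. In \emph{Advances in Modal Logic} 7, 2008.
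\bibitem{PH05} I.~Pratt-Hartmann. Complexity of the two-variable fragment with counting quantifiers. \emph{Journal of Logic, Language and Information} 14, 2005.
\bibitem{PH21} I.~Pratt-Hartmann. Fluted logic with counting. In \emph{Proceedings of ICALP}, 2021.
\bibitem{PST} I.~Pratt-Hartmann, W.~Szwast and L.~Tendera. The fluted fragment revisited. \emph{Journal of Symbolic Logic} 84, 2019.
\end{thebibliography}

\end{document}
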